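\documentclass[reprint,amsmath,amssymb,aps,pre,floatfix]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The Thermodynamic Price of Recoverability: A Sharp Cycloid Law for
Self-Timed Markov Decoders under Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
How much entropy must a machine produce in order to finish its work on
time? We answer this question, to leading order, for finite-state Markov
machines whose transitions can all be reversed and whose rates are constant
between the arrivals of jobs. The answer rests on an inequality for
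relaxation. Any such process, from any initial law, has produced by time
$t\le\tau/2$ an entropy of at least
$[2t/\tau+\pi^{-1}\sin(2\pi t/\tau)]\,D(p_0\|p_\tau)$, where $D$ is relative
entropy. One family of chains attains this cycloid coefficient in the limit
at all times at once. Now let jobs arrive as a renewal process whose gaps
can be as long as the deadline. Keeping the probability of any missed
deadline among $N$ jobs below $\delta\le1/2$ costs
$(1+o(1))(1-\delta)\,c\,N\ln(N/\delta)$ as $N/\delta\to\infty$, where $c$ is
the average of the cycloid coefficient over a gap. For Poisson arrivals of
rate $\lambda$ and deadlines $\Delta t\to\infty$, the least rate of entropy
production that gives a miss fraction $e^{-\MM\Delta t}$ tends to
$4\max(\MM-\lambda,0)$. A limit on the backlog is far cheaper than a limit
on the delay: for fixed $B$ and $\epsilon\to0$, letting only a fraction
$\epsilon$ of arrivals find $B$ or more unfinished jobs costs the $B$-fold
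iterated logarithm of $1/\epsilon$ per job. For this class of machines the
results supply, with matching constructions, the uncertainty relation for
recoverability posed as an open problem by van Rooyen.
\end{abstract}

\maketitle

\section{Introduction: The Cost of Being on Time}
\label{sec:intro}

\paragraph{Problem statement.}
Does punctuality have a thermodynamic price? Van
Rooyen~\cite{vanrooyen} studies a decoder that receives a stream of jobs and
must certify each one within a deadline $\Delta t$. A job that misses its
deadline is acted upon uncertified and generates further jobs. This feedback
can drive the kind of self-sustaining overload known in computing as a
metastable failure~\cite{bronson,farahbakhsh}. In Ref.~\cite{vanrooyen},
thermodynamics assigns an entropy to each failure but places no limit on how
rare failures can be made. Item~(iii) of its open program asks for that
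limit: a lower bound, of uncertainty-relation type, on the entropy production
that holds an exceedance probability under a tolerance throughout a working
horizon.

The exceedance event is not formalized there. We treat two operational
versions, a delay that exceeds the deadline and a backlog that exceeds a
threshold. In both, the difficulty is that a decoder can adapt. It may run
almost reversibly in ordinary conditions and dissipate heavily in rare
emergencies, which contribute little to its mean cost. A general bound has to
hold against every such design.

\paragraph{Answer and contribution.}
We consider \emph{self-timed} decoders: finite Markov jump systems of
arbitrary size and speed, with two-way transitions, whose only external
timing signals are the arrivals of jobs. Entropy is in units of $k_B$. There
are four results (Table~\ref{tab:results}).

\emph{(i)~The cycloid law} (Theorem~\ref{thm:cycloid}). Put
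\begin{equation}
\Phi(y)=
\begin{cases}
2y+\dfrac{\sin 2\pi y}{\pi}, & 0\le y\le\frac12,\\[4pt]
1, & y\ge\frac12 .
\end{cases}
\label{eq:Phi}
\end{equation}
Every finite chain with constant two-way rates has produced, by time $t$, at
least $\Phi(t/\tau)\,D(p_0\|p_\tau)$ of entropy. No value of $\Phi$ can be
increased.

\emph{(ii)~The price of a working horizon} (Theorem~\ref{thm:price}). Suppose
that the gaps $G$ between arrivals are independent and identically
distributed, and that $G\ge\Delta t$ has positive probability. A miss
fraction $\epsilon\to0$ then costs $(c+o(1))\ln(1/\epsilon)$ per job, with
$c=\EE\,\Phi(G/\Delta t)$. Passing $N$ jobs without a miss, except with
probability $\delta\le1/2$, costs $(1+o(1))(1-\delta)\,cN\ln(N/\delta)$ as
$N/\delta\to\infty$. The lower bounds have explicit forms valid for every $N$
and every tolerance.

\emph{(iii)~The price of a margin} (Theorem~\ref{thm:margin}). For Poisson
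arrivals of rate $\lambda$ and $\Delta t\to\infty$, a miss fraction
$e^{-\MM\Delta t}$ is asymptotically free if $\MM\le\lambda$. Otherwise it
costs $4(\MM-\lambda)$ per unit time.

\emph{(iv)~The price of a backlog limit} (Theorem~\ref{thm:backlog}). For
renewal arrivals and a fixed threshold $B$, the cost per job is asymptotic to
the $B$-fold iterated logarithm of $1/\epsilon$. For $B\ge2$, therefore, no
bound proportional to $\ln(1/\epsilon)$ exists.

\begin{table*}[t]
\caption{\label{tab:results}Least entropy production of a self-timed decoder,
to leading order. Every row has a converse and a matching construction. Here
$G$ is the gap between arrivals and $c=\EE\,\Phi(G/\Delta t)$.}
\begin{ruledtabular}
\begin{tabular}{lllll}
Requirement & Arrivals & Limit & Price & Theorem\\
\colrule
miss fraction $\le\epsilon$ & renewal, $\PP(G\ge\Delta t)>0$
 & $\epsilon\to0$ & $c\ln(1/\epsilon)$ per job & \ref{thm:price}\\
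$\PP(\text{a miss in $N$ jobs})\le\delta\le\frac12$
 & renewal, $\PP(G\ge\Delta t)>0$ & $N/\delta\to\infty$
 & $(1-\delta)\,cN\ln(N/\delta)$ in all & \ref{thm:price}\\
miss fraction $\le e^{-\MM\Delta t}$ & Poisson, rate $\lambda$
 & $\Delta t\to\infty$ & $4(\MM-\lambda)_+$ per unit time
 & \ref{thm:margin}\\
fraction finding backlog $\ge B$ is $\le\epsilon$ & renewal
 & $\epsilon\to0$ & $\ln^{(B)}(1/\epsilon)$ per job & \ref{thm:backlog}\\
\end{tabular}
\end{ruledtabular}
\end{table*}

\paragraph{Prior bounds.}
Thermodynamic uncertainty relations constrain the variance of a
current~\cite{barato,horowitz17,liu}, its large deviations at long
times~\cite{gingrich16,pietzonka}, and first-passage statistics at large
thresholds~\cite{gingrich17,neri}. The factor $4$ in result~(iii) is the one
in the parabolic large-deviation bound of
Refs.~\cite{gingrich16,pietzonka}. Those results do not determine the least
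probability of lateness at a fixed finite deadline, optimized over machines
that react to their input.

A cost of order $\ln(1/\epsilon)$ for an error probability $\epsilon$ appears
in the latch that ends Bennett's Brownian computation~\cite{bennett}. Riechers
\emph{et al.} derive such a cost for time-symmetric
protocols~\cite{riechers}. Result~(ii) determines how far this cost can be
shared among the jobs of a stream. The constant $c$ is close to $1$ for
isolated jobs and tends to $0$ when many jobs arrive within one deadline.

The closest predecessor of result~(i) is the relaxation bound of Shiraishi
and Saito~\cite{shiraishi}, extended beyond detailed balance in
Ref.~\cite{kolchinsky}. It bounds the entropy production below by
$D(p_0\|p_\tau)$, and its derivation uses only the interval $[0,\tau/2]$.
This is the flat part of $\Phi$. The initial slope $\Phi'(0)=4$ follows from
the Donsker--Varadhan cost of holding a distribution fixed~\cite{donsker},
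together with the parabolic bound. The optimal curve joining these two ends
is, to our knowledge, new. It is the whole curve that enters $c$.

Result~(iv) is related to the minimal cost of maintaining a distribution by
fast control transitions~\cite{hzengland}. Its construction spends a large
amount on a rare event and repeats the step on ever rarer ones. The same idea
gives towers of exponentials in Gaussian feedback coding~\cite{gallager}.

\paragraph{The route followed here.}
We compare a relaxation with copies of itself that are played at a variable
speed, first forward and then backward. Changing the speed of the currents is
an established device~\cite{gingrich16,liu,dechant}, and we use the one-edge
inequality of Ref.~\cite{gingrich16} to estimate its cost. The new steps are
the choice of a family of closed playback loops, an exact average over that
family, and a machine that makes all the loops equally costly.
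Section~\ref{sec:framework} fixes the model, Sec.~\ref{sec:cycloid} states
the cycloid law, and Sec.~\ref{sec:price} applies it to decoders. Complete
proofs are in Appendices~\ref{app:cycloid}--\ref{app:margin}.

\section{Physical Framework}
\label{sec:framework}

We write $H$ for Shannon entropy and $D(\cdot\|\cdot)$ for relative entropy,
with natural logarithms.

\begin{definition}[Two-way chain]
A \emph{two-way chain} is a Markov jump process on a finite set, with
time-independent rates such that $W_{ij}>0$ if and only if $W_{ji}>0$. A jump
$i\to j$ delivers entropy $\ln(W_{ij}/W_{ji})$ to the environment. Let $Q(t)$
be the mean entropy delivered by time $t$, and $p_t$ the law at time $t$. The
\emph{entropy production} is
\begin{equation}
\Sigma(t)=Q(t)+H(p_t)-H(p_0).
\label{eq:EP}
\end{equation}
\end{definition}

This is the usual accounting of stochastic thermodynamics~\cite{seifert}.
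Detailed balance and irreducibility are not assumed. If $p_0$ is strictly
positive, then $\Sigma(t)=\int_0^t\sigma$, where
\begin{equation}
\sigma=\sum_{\{i,j\}}(p_iW_{ij}-p_jW_{ji})
\ln\frac{p_iW_{ij}}{p_jW_{ji}}\ \ge0
\label{eq:sigma}
\end{equation}
and the sum runs over connected pairs. Expression~\eqref{eq:EP} is continuous
in $p_0$. Hence $\Sigma$ is nonnegative and nondecreasing for every $p_0$.

\subsection{Self-timed decoders}

Jobs arrive at times $T_1=0$ and $T_{k+1}=T_k+G_k$. The gaps $G_k$ are
independent copies of a random variable $G>0$ with finite mean.

\begin{definition}[Self-timed decoder]
\label{def:decoder}
A \emph{self-timed decoder} has finite state spaces
$\Omega_0,\Omega_1,\dots$ and an initial state $X_{0-}\in\Omega_0$ independent
of the arrivals. Each state in $\Omega_k$ marks each of the jobs $1,\dots,k$
as certified or uncertified. The dynamics obey two rules.
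\begin{enumerate}
\item[(A1)] At time $T_k$ a fixed injective map $\Omega_{k-1}\to\Omega_k$ is
applied. Job $k$ is uncertified in the resulting state, and the marks of
earlier jobs are unchanged.
\item[(A2)] On $[T_k,T_{k+1})$ the state follows a fixed two-way chain on
$\Omega_k$.
\end{enumerate}
Job $k$ \emph{misses} if it is uncertified just before $T_k+\Delta t$. The
\emph{backlog} is the number of uncertified jobs. The entropy production over
a horizon of $N$ jobs is
\begin{equation}
\Sigma_N=Q_N+H(X_{T_{N+1}-})-H(X_{0-}),
\label{eq:SigmaN}
\end{equation}
where $Q_N$ is the mean entropy delivered to the environment before
$T_{N+1}$.
\end{definition}

The definition allows any number of servers, any service order, batch
certification, internal clocks, and controllers that observe the backlog.
Rates are not bounded. Injectivity in (A1) means that an arrival cannot erase
memory free of charge. Since transitions are two-way, a certification can be
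undone by a fluctuation; the mark is read when the decoder must act.

\begin{remark}[Scope: the clock is part of the machine]
The driven spin of Ref.~\cite{vanrooyen} is covered when its field is
constant or is set by a finite Markov clock whose dissipation is counted. A
restriction of this kind is needed. With a free external clock, a fast spin
can be carried quasistatically to its target within the deadline, and both
its error and its entropy production can be made arbitrarily small. Our
results concern classical jump processes. They make no claim about inertial
or coherent quantum dynamics.
\end{remark}

\subsection{Three prices}

Let $\bar\epsilon_N$ be the expected fraction of the first $N$ jobs that
miss, and $\delta_N$ the probability that at least one of them misses. Let
$\bar\epsilon_{N,B}$ be the expected fraction of these jobs that find a
backlog of at least $B$ just before they arrive.

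\begin{definition}[Prices]
With infima over all self-timed decoders, set
\begin{align*}
S(N,\delta)&=\inf\{\Sigma_N:\delta_N\le\delta\},\\
s(\epsilon;\Delta t)&=\liminf_{N\to\infty}\,
 \inf\{\Sigma_N/N:\bar\epsilon_N\le\epsilon\},\\
s_B(\epsilon)&=\liminf_{N\to\infty}\,
 \inf\{\Sigma_N/N:\bar\epsilon_{N,B}\le\epsilon\}.
\end{align*}
\end{definition}

These are prices of timing alone. A particular certification task may cost
more. In the notation of Ref.~\cite{vanrooyen}, a miss fraction $\epsilon$
corresponds to the stability ratio $SR=\epsilon/(1-\epsilon)$. In its closed
loop, additional jobs appear only after a miss, so $\delta_N$ has the same
value at every feedback strength. We always count the entropy of the run
without feedback.

\section{The Cycloid Law: A Constraint on Markov Relaxation}
\label{sec:cycloid}

\begin{theorem}[Cycloid law]
\label{thm:cycloid}
For every two-way chain, every initial law, and all $t\ge0$ and $\tau>0$,
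\begin{equation}
\Sigma(t)\ \ge\ \Phi(t/\tau)\,D(p_0\|p_\tau).
\label{eq:cycloid}
\end{equation}
For each $\tau$ there is a sequence of birth--death chains with detailed
balance, and initial laws, along which
$\Sigma(t)/D(p_0\|p_\tau)\to\Phi(t/\tau)$ for every $t\ge0$.
\end{theorem}

The name refers to $\pi\Phi(y)=\varphi+\sin\varphi$ with $\varphi=2\pi y$,
which is the horizontal coordinate of a cycloid. If $p_0$ is supported in a
set $A$, then $D(p_0\|p_\tau)\ge-\ln p_\tau(A)$, and so
\begin{equation}
\Sigma(t)\ \ge\ \Phi(t/\tau)\,\ln\frac{1}{p_\tau(A)} .
\label{eq:escape}
\end{equation}
A system that must be out of $A$ at time $\tau$ thus owes
$\ln[1/p_\tau(A)]$ of entropy, and $\Phi$ is the slowest schedule on which it
can pay.

\paragraph{Why the payment cannot be postponed.}
A fluctuation can make the system retrace its own relaxation. The next lemma
bounds the cost of doing so. In it, $x(u)$ is the stage of the relaxation
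that is displayed at time $u$.

\begin{lemma}[Playback inequality]
\label{lem:playback}
Let $p_0$ be strictly positive and let $x:[0,\tau]\to[0,\infty)$ be
continuously differentiable, with $x(0)=x(\tau)=0$. Then
\begin{equation}
D(p_0\|p_\tau)\le\frac14\int_0^\tau
\bigl(1+\dot x(u)^2\bigr)\,\sigma(x(u))\,\dd u .
\label{eq:playback}
\end{equation}
\end{lemma}

The loop $x\equiv0$ gives $\tau\sigma(0)/4$. Going out and back at unit speed
gives, after smoothing, $\Sigma(\tau/2)$. These are the two known ends of the
law. An early stage with little dissipation is a weak point, because a
fluctuation can travel to it, linger there cheaply, and return.

\paragraph{The extremal machine.}
Take $\tau=\pi$ and consider the loops
\begin{equation}
\sin x(u)=r\sin u,\qquad 0<r<1 .
\label{eq:loops}
\end{equation}
For the profile $\sigma(t)=(4\Lambda/\pi)\cos^2t$ on $[0,\pi/2]$, the right
side of Eq.~\eqref{eq:playback} equals $\Lambda$ for every $r$. In the
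coordinate $q=\sin x$ the loops are half-periods of a harmonic oscillation,
so their duration does not depend on their amplitude. This is the tautochrone
property, and the weights with which we average the loops solve an integral
equation of Abel's type~\cite{abel}. The profile is realized by a weakly
noisy walker on $[0,1]$ with drift $\sqrt{1-q^2}$.

\begin{lemma}[Optimal timer]
\label{lem:timer}
Fix $\tau>0$. For each large $\Lambda$ there is a two-way birth--death chain
with $O(\Lambda^{3/2})$ states, started at an end state $0$, with the
following properties. Let $R(t)$ be its probability of being at $0$ at time
$t$. As $\Lambda\to\infty$,
\begin{enumerate}
\item[(a)] $R(\tau)\le e^{-(1-o(1))\Lambda}$;
\item[(b)] $R(t)\le R(\tau)^{t/\tau}$ for $0\le t\le\tau$;
\item[(c)] $0\le Q(t)\le\Lambda$ and
$\limsup Q(t)/\Lambda\le\Phi(t/\tau)$ for every $t\ge0$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:playback} and inequality~\eqref{eq:cycloid} are proved in
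Appendix~\ref{app:cycloid}. Lemma~\ref{lem:timer} and sharpness are proved in
Appendix~\ref{app:timer}.

\section{Decoders under Deadlines: The Exact Price}
\label{sec:price}

\subsection{Tolerance and working horizon}

Fix the gap law and the deadline, and define
\begin{equation}
c=\EE\,\Phi(G/\Delta t),\qquad \chi=\PP(G\ge\Delta t).
\end{equation}

\begin{theorem}[Price of recoverability]
\label{thm:price}
Suppose that $\chi>0$. For every self-timed decoder and every $N\ge1$,
\begin{equation}
\frac{\Sigma_N}{N}\ \ge\ c\,\ln\frac{\chi}{\bar\epsilon_N}.
\label{eq:perjob}
\end{equation}
If $\delta_N\le\delta$ with $0<\delta<1$, then also
\begin{equation}
\frac{\Sigma_N}{N}\ \ge\
(1-\delta)\,c\,\ln\frac{N(1-\delta)\chi}{\delta}-\ln2 .
\label{eq:horizon}
\end{equation}
Both bounds are attained to leading order:
\begin{align}
s(\epsilon;\Delta t)&=(1+o(1))\,c\,\ln(1/\epsilon),
\label{eq:sharp1}\\
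S(N,\delta)&=(1+o(1))\,(1-\delta)\,c\,N\ln(N/\delta).
\label{eq:sharp2}
\end{align}
The first limit is $\epsilon\to0$. The second is $N/\delta\to\infty$ with
$\delta\le1/2$.
\end{theorem}

The proof is in Appendix~\ref{app:price}. When a job arrives, the decoder
does not know whether another will come before the deadline. It must
therefore start a relaxation that would certify the job unaided, and pay for
it on the cycloid schedule until the next arrival. The optimal decoder pays
no more than that. It starts a fresh timer at each arrival, freezes the
previous one, and lets the newest timer cover all outstanding jobs.

For Poisson arrivals of rate $\lambda$, put $b=\lambda\Delta t$. Then
$\chi=e^{-b}$, and integration by parts gives
\begin{align}
c(b)&=\int_0^{1/2}4\cos^2(\pi y)\,e^{-by}\,\dd y\nonumber\\
&=\frac{2(1-e^{-b/2})}{b}+\frac{2b\,(1+e^{-b/2})}{b^2+4\pi^2}.
\label{eq:cb}
\end{align}
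The coefficient decreases from $c(0+)=1$ and behaves as $4/b$ for large $b$.
With $SR=\bar\epsilon_N/(1-\bar\epsilon_N)$, Eq.~\eqref{eq:perjob} becomes an
uncertainty relation for the stability ratio:
\begin{equation}
\ln\Bigl(1+\frac1{SR}\Bigr)\ \le\
\lambda\Delta t+\frac{\Sigma_N/N}{c(\lambda\Delta t)} .
\label{eq:SR}
\end{equation}

\subsection{Deep deadlines: the price of a margin}

The M/M/1 decoder of Ref.~\cite{vanrooyen} has miss fraction
$e^{-\MM\Delta t}$, where the feasibility margin $\MM$ is the service rate
minus the arrival rate. We can now say what the same performance costs in the
best self-timed decoder.

\begin{theorem}[Price of a margin]
\label{thm:margin}
For Poisson arrivals of rate $\lambda$ and fixed $\MM>0$,
\begin{equation}
\lim_{\Delta t\to\infty}\lambda\,s(e^{-\MM\Delta t};\Delta t)
=4\max(\MM-\lambda,0).
\label{eq:margin}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:margin}. The left side is an entropy
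production per unit time, $\dot S$. In this limit the largest attainable
margin is $\lambda+\dot S/4$, so both terms on the right of
Eq.~\eqref{eq:SR} are sharp. The first term is the reliability obtained by
using the arrivals as a clock. That clock fails when the stream falls silent
for a whole deadline, which has probability $e^{-\lambda\Delta t}$.

\subsection{Backlog limits: an iterated logarithm}

Write $\ln^{(0)}x=x$ and $\ln^{(j+1)}x=\ln(\ln^{(j)}x)$.

\begin{theorem}[Price of a backlog limit]
\label{thm:backlog}
For every gap law as in Sec.~\ref{sec:framework} and every fixed integer
$B\ge1$,
\begin{equation}
s_B(\epsilon)=(1+o(1))\,\ln^{(B)}(1/\epsilon)
\qquad(\epsilon\to0).
\label{eq:backlog}
\end{equation}
Moreover, if $\chi=0$, then
$s(\epsilon;\Delta t)\le(1+o(1))\ln\ln(1/\epsilon)$.
\end{theorem}

The proof is in Appendix~\ref{app:backlog}. The last statement shows that the
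hypothesis $\chi>0$ in Theorem~\ref{thm:price} cannot be dropped.

The two kinds of exceedance differ because the backlog is a function of the
state. A decoder can reserve a large affinity for a level that it seldom
reaches, and each further level removes one exponential from the cost. The
elapsed time is not a function of the state. A decoder whose internal clock
has stalled looks like one that has only just received its job, so it cannot
restrict its emergency measures to the occasions that need them.

\section{Conclusion: The Price of Punctuality}
\label{sec:conclusion}

For self-timed Markov decoders, the bound requested in
Ref.~\cite{vanrooyen} exists and can be made sharp. Under renewal arrivals
that can pause for a whole deadline, the price of a small miss probability is
logarithmic in the tolerance, and its coefficient is an average of the
cycloid function. For a backlog threshold $B\ge2$ there is no logarithmic
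price, and the iterated logarithm takes its place.

\paragraph{Practical consequence.}
When $\chi>0$, no fixed budget per job keeps an arbitrarily long horizon free
of misses with a fixed positive probability: the total cost grows at least as
$N\ln N$. A guarantee on the backlog is also not a substitute for a guarantee
on the delay, since for $B\ge2$ their prices have different orders. The
amounts involved are small. At $\lambda\Delta t=8$ one has
$c\approx0.40$, and the leading term for $\epsilon=10^{-12}$ is about
$11\,k_B$ per job. They are relevant to molecular machines and to devices
operating near the thermal scale.

\paragraph{Open program.}
Three questions remain. The first is the order of the correction to
Eq.~\eqref{eq:sharp1}. The second is the price when the number of states or
the jump rates are limited, since the optimal timer needs both to grow. The
third is the cost of avoiding collapse in the closed loop when isolated
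misses are tolerated; Theorem~\ref{thm:price} prices the first miss only.

\appendix

\section{Proof of the Cycloid Inequality}
\label{app:cycloid}

\subsection{Proof of Lemma~\ref{lem:playback}}

We first recall the one-edge inequality of Ref.~\cite{gingrich16}. Let
$A,A'>0$ be distinct and put $F=\ln(A/A')$. For all real $z$,
\begin{equation}
A(e^z-1)+A'(e^{-z}-1)\ge(A-A')\Bigl(z+\frac{z^2}{F}\Bigr).
\label{eq:edge}
\end{equation}
Indeed, the left side is $2\sqrt{AA'}\,[\cosh(z+F/2)-\cosh(F/2)]$. The
function $y\mapsto\cosh\sqrt y$ is convex, and its slope at $y=F^2/4$ is
$\sinh(F/2)/F$. The tangent-line inequality and the identity
$2\sqrt{AA'}\sinh(F/2)=A-A'$ give Eq.~\eqref{eq:edge}.

Since $p_0>0$, the law $p_t$ is positive and smooth for all $t\ge0$. Put
$\mu=p_{x(u)}$, $\nu=p_u$ and $f=\ln(\mu/\nu)$. The master equation gives
\begin{multline*}
\frac{\dd}{\dd u}D(\mu\|\nu)\\
=\sum_{i\ne j}\mu_iW_{ij}
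\bigl[\dot x\,(f_j-f_i)-(e^{f_j-f_i}-1)\bigr].
\end{multline*}
For a connected pair let $A=\mu_iW_{ij}$, $A'=\mu_jW_{ji}$ and $z=f_j-f_i$.
If $A=A'$, the pair contributes $-2A(\cosh z-1)\le0$. Otherwise, by
Eq.~\eqref{eq:edge}, it contributes at most
\[
(A-A')\Bigl[(\dot x-1)z-\frac{z^2}{F}\Bigr]
\le\frac{(\dot x-1)^2}{4}\,(A-A')F,
\]
where we maximized over $z$ using $(A-A')/F>0$. Summing over pairs and using
Eq.~\eqref{eq:sigma},
\[
\frac{\dd}{\dd u}D(p_{x(u)}\|p_u)\le\frac{(\dot x-1)^2}{4}\,\sigma(x(u)).
\]
Integrate over $[0,\tau]$. The relative entropy starts at $0$ and ends at
$D(p_0\|p_\tau)$. The cross term $\int\dot x\,\sigma(x)\,\dd u$ vanishes
because the loop is closed. \qed

\subsection{Averaging over loops}

It suffices to prove Eq.~\eqref{eq:cycloid} for $p_0>0$, because $\Sigma(t)$
is continuous in $p_0$ and $D(p_0\|p_\tau)$ is lower semicontinuous. Rescale
time so that $\tau=\pi$. As $\Sigma$ is nondecreasing and $\Phi$ is
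continuous, we may assume that $0<t<\pi/2$.

For $y\in(\cos^2t,1)$ define $r\in(0,\sin t)$ by $1-r^2=\cos^2t/y$, and take
the loop $x(u)=\arcsin(r\sin u)$. It stays in $[0,t)$. For $x\in(0,t)$ put
\[
\beta(x)=\frac{\cos^2t}{\cos^2x}\in(\cos^2t,1).
\]
The loop goes beyond the point $x$ exactly when $y>\beta(x)$. In that case it
passes $x$ twice, with speed $v$ given by
\[
v^2=\frac{r^2-\sin^2x}{\cos^2x}=1-\frac{\beta(x)}{y}.
\]
Changing variables from $u$ to $x$ in Eq.~\eqref{eq:playback} produces the
weight $(v+1/v)/2$. Thus
\begin{equation}
D(p_0\|p_\pi)\le\int_0^t
\frac{(2y-\beta)\,\mathbf 1_{\{y>\beta\}}}{2\sqrt{y(y-\beta)}}\,
\sigma(x)\,\dd x,
\label{eq:oneloop}
\end{equation}
with $\beta=\beta(x)$.

Multiply Eq.~\eqref{eq:oneloop} by $(2/\pi)\sqrt{y/(1-y)}$ and integrate over
$y\in(\cos^2t,1)$. The integrand is nonnegative, so the integrations can be
exchanged. On the right, the coefficient of $\sigma(x)$ is
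\[
\frac1\pi\int_\beta^1\frac{2y-\beta}{\sqrt{(y-\beta)(1-y)}}\,\dd y=1,
\]
because the arcsine law on $(\beta,1)$ has mean $(1+\beta)/2$. The right side
is therefore $\Sigma(t)$. On the left, the substitution $y=\cos^2\varphi$
shows that the coefficient of $D(p_0\|p_\pi)$ is
\[
\frac4\pi\int_0^t\cos^2\varphi\,\dd\varphi
=\frac{2t+\sin2t}{\pi}=\Phi(t/\pi).
\]
This proves Eq.~\eqref{eq:cycloid}. \qed

\section{The Optimal Timer}
\label{app:timer}

\subsection{Construction}

Take $\tau=\pi$. Put $\kappa=\pi/(4\Lambda)$ and
$h=1/\lceil\kappa^{-3/2}\rceil$. As $\kappa\to0$,
\begin{equation}
h=o(\kappa),\qquad h^{-1/2}=o(1/\kappa).
\label{eq:scales}
\end{equation}
The states are $q\in\{0,h,2h,\dots,1\}$. Let
\[
v(q)=\sqrt{1-q^2},\qquad U(q)=\int_0^qv(q')\,\dd q'.
\]
The jump from $q$ to a neighbor $q'=q\pm h$ has rate
\[
\frac{\kappa}{h^2}\,e^{z_\pm},\qquad
z_\pm=\frac{U(q\pm h)-U(q)}{2\kappa}.
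\]
Call the generator $L$ and the process $q_t$, with $q_0=0$. Detailed balance
holds with weights $e^{U/\kappa}$, so
\begin{equation}
Q(t)=\EE\,U(q_t)/\kappa\in[0,\Lambda],
\label{eq:heat}
\end{equation}
where we used $U(1)=\pi/4$. Since $|v(q)-v(q')|^2\le2|q-q'|$, we have,
uniformly in $q$,
\begin{equation}
z_\pm=\pm\frac{h}{2\kappa}\bigl(v(q)+O(\sqrt h)\bigr).
\label{eq:z}
\end{equation}

By detailed balance and the spectral theorem,
$R(t)=\sum_l\gamma_le^{-\omega_lt}$ with $\omega_l\ge0$, $\gamma_l\ge0$ and
$\sum_l\gamma_l=1$. Hence $R$ is nonincreasing, and Jensen's inequality gives
part~(b) of Lemma~\ref{lem:timer}.

\subsection{Return probability}

Define $V(q)=\kappa h^{-2}\sum_{q'}(e^{z_\pm}-1)$, summing over the neighbors
of $q$. We claim that, uniformly in $q$,
\begin{equation}
V(q)\ge\frac{1-q^2}{4\kappa}-o(1/\kappa).
\label{eq:V}
\end{equation}
At an interior state, expand the exponentials and use Eqs.~\eqref{eq:scales}
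and~\eqref{eq:z}. The linear terms give $O(h^{-1/2})$. The quadratic terms
give $[v(q)^2+o(1)]/(4\kappa)$, and the remainder is $O(h/\kappa^2)$. At
$q=1$ we have $v=0$ and $V=O(h^{-1/2})$. At $q=0$ we have
$V\ge\kappa h^{-2}z_+=(1+o(1))/(2h)$, which exceeds $1/(4\kappa)$. This
proves Eq.~\eqref{eq:V}.

Fix $t<\pi/2$. For $0\le u\le t$ put $a=a(u)=\tan(t-u)$, which is bounded and
nonnegative, and
\[
g_u(q)=\exp\frac{aq^2-2U(q)}{4\kappa}.
\]
Then
\[
\frac{Lg_u}{g_u}
=\frac{\kappa}{h^2}\sum_{q'}
\bigl(e^{a(q'^2-q^2)/(4\kappa)}-1\bigr)-V(q).
\]
At an interior state the first term equals
\[
\frac{2\kappa}{h^2}\Bigl[e^{ah^2/(4\kappa)}
\cosh\frac{aqh}{2\kappa}-1\Bigr]
=\frac{a^2q^2}{4\kappa}+o(1/\kappa).
\]
It is $O(1)$ at $q=0$ and nonpositive at $q=1$. Because $a'=-(1+a^2)$,
Eq.~\eqref{eq:V} now yields, uniformly in $u$ and $q$,
\[
(\partial_u+L)\,g_u\le-\frac{1-o(1)}{4\kappa}\,g_u .
\]
We have $g_0(0)=1$ and $g_t=e^{-U/(2\kappa)}$. Gr\"onwall's inequality gives
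\[
\EE\,e^{-U(q_t)/(2\kappa)}\le e^{-(t-o(1))/(4\kappa)}.
\]
Let $P_t$ be the transition matrix. By detailed balance,
\begin{align*}
R(2t)&=\sum_qP_t(0,q)^2e^{-U(q)/\kappa}\\
&\le\bigl(\EE\,e^{-U(q_t)/(2\kappa)}\bigr)^2
\le e^{-(2t-o(1))/(4\kappa)}.
\end{align*}
Since $R(\pi)\le R(2t)$ for every $t<\pi/2$, part~(a) follows.

\subsection{Heat and sharpness}

Equation~\eqref{eq:z} gives $Lq^2=2qv(q)+o(1)$, uniformly over interior
states. At $q=0$ this quantity is $O(\kappa)$, and at $q=1$ it is negative.
Put $y(u)=\EE\,q_u^2$. Since $\sqrt{y(1-y)}$ is concave in $y$,
\[
y'\le2\sqrt{y(1-y)}+o(1),\qquad y(0)=0.
\]
Fix $t<\pi/2$ and $\eta>0$ with $\eta+(1+\eta)t<\pi/2$. The function
$\bar y(u)=\sin^2[\eta+(1+\eta)u]$ stays away from $0$ and $1$ on $[0,t]$ and
satisfies $\bar y'=2(1+\eta)\sqrt{\bar y(1-\bar y)}$. For small $\kappa$, a
first contact of $y$ with $\bar y$ would have $y'<\bar y'$, which is
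impossible. Letting $\eta\to0$, we get $\limsup y(t)\le\sin^2t$.

The function $U$ is increasing and concave, so
$\EE\,U(q_t)\le U(\sqrt{y(t)})$. Also $U(\sin t)=(\pi/4)\Phi(t/\pi)$.
Equation~\eqref{eq:heat} now gives part~(c) for $t<\pi/2$, and gives it
directly for $t\ge\pi/2$. This proves Lemma~\ref{lem:timer}.

For this chain $H(p_t)=O(\ln\Lambda)$ and $D(p_0\|p_\tau)=-\ln R(\tau)$.
Parts~(a) and~(c) show that
$\limsup\Sigma(t)/D(p_0\|p_\tau)\le\Phi(t/\tau)$. Together with
Eq.~\eqref{eq:cycloid}, this completes the proof of
Theorem~\ref{thm:cycloid}. \qed

\section{Tolerance and Horizon: Proof of Theorem~\ref{thm:price}}
\label{app:price}

\subsection{Converse}

Let $\Sigma^{(k)}(t;\nu)$ be the entropy production of the $k$th chain over a
time $t$, starting from $\nu$. Let $\nu_k$ be the conditional law of
$X_{T_k}$ given all the gaps. It depends only on $G_1,\dots,G_{k-1}$, so it is
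independent of $G_k$.

Conditioning on the gaps cannot increase the final entropy in
Eq.~\eqref{eq:SigmaN}, and it leaves the initial entropy unchanged. The
injections in (A1) preserve entropy. The conditional entropies therefore
telescope, and
\begin{equation}
\Sigma_N\ge\sum_{k=1}^N\EE\,\Sigma^{(k)}(G_k;\nu_k)\ge0.
\label{eq:telescope}
\end{equation}

Let $A_k\subset\Omega_k$ be the set of states in which job $k$ is
uncertified. By (A1), $\nu_k(A_k)=1$. Let $e_k$ be the probability that the
$k$th chain, started from $\nu_k$ and left uninterrupted, is in $A_k$ after a
time $\Delta t$. Apply Eq.~\eqref{eq:escape} with $t=G_k$ and
$\tau=\Delta t$. By independence,
\[
\EE\,\Sigma^{(k)}(G_k;\nu_k)\ge c\,\EE\ln(1/e_k).
\]
Job $k$ misses with probability at least $\chi\,\EE\,e_k$. Jensen's
inequality, applied to the expectation and to the average over $k$, proves
Eq.~\eqref{eq:perjob}.

For Eq.~\eqref{eq:horizon}, let $F_k$ be the event that no job with deadline
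at or before $T_k$ has missed. Put $\rho_k=\PP(F_k\mid G_1,\dots,G_{k-1})$.
Conditioning on $F_k$ and on its complement splits $\nu_k$ as
$\rho_k\nu_k'+(1-\rho_k)\nu_k''$. The mean heat is linear in the initial law.
The entropy of a two-component mixture exceeds the weighted mean of the
component entropies by an amount between $0$ and $\ln2$. Since the entropy
production from $\nu_k''$ is nonnegative,
\[
\Sigma^{(k)}(t;\nu_k)\ge\rho_k\,\Sigma^{(k)}(t;\nu_k')-\ln2 .
\]
Define $e_k'$ from $\nu_k'$ as $e_k$ was defined from $\nu_k$, with $e_k'=1$
if $\rho_k=0$. As before,
\begin{equation}
\Sigma_N\ge c\sum_{k=1}^N\EE\bigl[\rho_k\ln(1/e_k')\bigr]-N\ln2 .
\label{eq:survivors}
\end{equation}

The events $F_k\cap\{G_k\ge\Delta t\}\cap\{k\text{ misses}\}$ are disjoint,
because on the $k$th of them a miss has occurred by time $T_{k+1}$. Their
probabilities are $\chi\,\EE[\rho_ke_k']$. Hence
\[
\sum_{k=1}^N\EE[\rho_ke_k']\le\frac{\delta}{\chi},\qquad
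Z:=\sum_{k=1}^N\EE\,\rho_k\ge N(1-\delta).
\]
By Jensen's inequality, the sum in Eq.~\eqref{eq:survivors} is at least
$Z\ln(Z\chi/\delta)$. If $N(1-\delta)\chi\ge\delta$, this proves
Eq.~\eqref{eq:horizon}. Otherwise the right side of Eq.~\eqref{eq:horizon} is
negative and Eq.~\eqref{eq:telescope} suffices.

\subsection{Achievability}

Use the timer of Lemma~\ref{lem:timer} with $\tau=\Delta t$. A state in
$\Omega_k$ is a list of $k$ timer readings. An arrival appends the reading
$0$. Only the last timer runs. Job $j$ is uncertified exactly when the
readings $j,\dots,k$ are all $0$. Rules (A1) and (A2) hold.

Condition on the gaps. The interval $[T_j,T_j+\Delta t)$ is cut by arrivals
into pieces of lengths $t_1,\dots,t_l$, with a fresh timer running on each
piece. By part~(b) of the lemma, job $j$ misses with probability
\[
\prod_{i=1}^lR(t_i)\le\prod_{i=1}^lR(\Delta t)^{t_i/\Delta t}=R(\Delta t).
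\]
By part~(a), this is at most $\epsilon$ for some
$\Lambda=(1+o(1))\ln(1/\epsilon)$. By part~(c) and bounded convergence,
$Q_N=N\,\EE\,Q(G)\le(c+o(1))N\Lambda$. The final entropy is $O(N\ln\Lambda)$.
The errors are uniform in $N$. With Eq.~\eqref{eq:perjob}, this proves
Eq.~\eqref{eq:sharp1}.

For Eq.~\eqref{eq:sharp2}, put $\ell=\ln(N/\delta)$ and add a bit that never
changes. With probability $\delta(1-1/\ell)$ the bit is off and all rates are
zero. Otherwise the decoder above runs with $\epsilon=\delta/(N\ell)$. The
union bound gives $\delta_N\le\delta$, and
\[
\Sigma_N\le(1-\delta+\delta/\ell)\,(c+o(1))\,N\ell .
\]
This matches Eq.~\eqref{eq:horizon} as $\ell\to\infty$ with $\delta\le1/2$.
\qed

\section{Backlog Limits: Proof of Theorem~\ref{thm:backlog}}
\label{app:backlog}

\subsection{Converse}

Let $n_k$ be the backlog just before $T_k$, and put
$a_j=N^{-1}\sum_{k=1}^N\PP(n_k\ge j)$. Then $a_0=1$ and
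$a_B=\bar\epsilon_{N,B}$.

Condition on the gaps and apply Eq.~\eqref{eq:cycloid} to the $k$th chain
with $t=\tau=G_k$. Coarse-grain both laws according to whether the backlog is
at least $j+1$. At the start of the gap this is the event $n_k\ge j$, and at
its end it is the event $n_{k+1}\ge j+1$. Binary relative entropy
$d(\cdot\|\cdot)$ is jointly convex and satisfies
$d(a\|a')\ge a\ln(1/a')-\ln2$. So Eq.~\eqref{eq:telescope} gives
\[
\frac{\Sigma_N}{N}\ge a_j\ln\frac{1}{a_{j+1}+1/N}-\ln2 .
\]

Suppose that $s_B(\epsilon)<\infty$. Take decoders with $N\to\infty$,
$a_B\le\epsilon$ and $\Sigma_N/N\to s_B(\epsilon)$, and pass to a subsequence
on which $a_1,\dots,a_B$ converge. With $K=s_B(\epsilon)+1$, the limits
satisfy $a_{j+1}\ge e^{-K/a_j}$. Put $z_j=2K/a_j\ge2K$. Then $z_1\le2Ke^K$,
and
\[
z_{j+1}\le2Ke^{z_j/2}\le e^{z_j},
\]
because $2K\le e^K\le e^{z_j/2}$. Since $z_B\ge1/\epsilon$, for small
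$\epsilon$ we obtain
\[
\ln^{(B)}(1/\epsilon)\le\ln z_1\le K+\ln(2K).
\]
This is the lower bound in Eq.~\eqref{eq:backlog}.

\subsection{The limiter}
\label{app:limiter}

Let $1=w_0\ge w_1\ge\cdots>0$ satisfy
$\sum_nw_n(1+|\ln w_{n+1}|)<\infty$. The \emph{limiter} has state
$n\in\Omega_k=\{0,\dots,k\}$, meaning that the newest $n$ jobs are
uncertified. An arrival sends $n$ to $n+1$. The jump $n\to n-1$ has rate
$\gamma$, and its reverse has rate $\gamma w_n/w_{n-1}$.

Fix $N$ and let $\gamma\to\infty$. Given the gaps, the law of the state just
before any time in $(T_k,T_{k+1}]$ converges to $w^{(k)}$, the normalization
of $w$ on $\{0,\dots,k\}$. The limiting probability of a backlog of at least
$B$ at such a time is therefore at most $\sum_{n\ge B}w_n$. The mean heat in
the $k$th gap converges to
\[
\sum_nw^{(k-1)}_n\ln\frac1{w_{n+1}}-\sum_nw^{(k)}_n\ln\frac1{w_n}.
\]
The final entropy is at most $\ln(N+1)$. Consequently
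\begin{equation}
\lim_{N\to\infty}\lim_{\gamma\to\infty}\frac{\Sigma_N}{N}
=J(w):=\frac{\sum_nw_n\ln(w_n/w_{n+1})}{\sum_nw_n}.
\label{eq:J}
\end{equation}

For small $\epsilon$, take $w_j=1/\ln^{(B-j)}(3/\epsilon)$ for $1\le j\le B$,
and $w_{B+i}=2^{-i}w_B$ for $i\ge1$. Then $\sum_{n\ge B}w_n=2\epsilon/3$, so
for each $N$ all large finite $\gamma$ meet the tolerance. For $1\le j<B$ we
have $w_j\ln(1/w_{j+1})=1$. Hence
\[
s_B(\epsilon)\le J(w)\le\ln^{(B)}(3/\epsilon)+B,
\]
which completes the proof of Eq.~\eqref{eq:backlog}.

If $\chi=0$, then almost surely every job is followed by another arrival
strictly before its deadline. In the limiter it can then miss only if the
backlog just before the deadline is at least $2$. The construction with $B=2$
gives the last assertion. \qed

\section{Deep Deadlines: Proof of Theorem~\ref{thm:margin}}
\label{app:margin}

Put $b=\lambda\Delta t$. Equation~\eqref{eq:perjob} gives
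\[
\lambda\,s(e^{-\MM\Delta t};\Delta t)\ge b\,c(b)\,(\MM-\lambda).
\]
Since $b\,c(b)\to4$ and $s\ge0$, the lower bound follows. For the upper bound
we combine two decoders. Fix $\eta\in(0,1)$.

\paragraph{Arrivals as a clock.}
Use the limiter of Appendix~\ref{app:backlog} with $w_n=e^{-\eta n^2}$. By
Eq.~\eqref{eq:J}, its cost per job is
\[
J(w)=\eta\,\frac{\sum_n(2n+1)w_n}{\sum_nw_n}=O(\sqrt\eta).
\]
Let $B=\lceil\sqrt{b/\eta}\,\rceil$. A job can miss only if fewer than $B$
further jobs arrive before its deadline, or if the backlog at the deadline
exceeds $B$. The first event has probability at most $e^{-b}Bb^B$ for
$b\ge1$. As $\gamma\to\infty$, the second has limiting probability at most
$\sum_{n>B}w_n\le C_\eta e^{-b}$. Thus, for each $N$ and all large $\gamma$,
each of the first $N$ jobs misses with probability at most $e^{-b+o(b)}$. The
$o(b)$ does not depend on $N$. Letting $\Delta t\to\infty$ and then
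$\eta\to0$ settles the case $\MM<\lambda$.

\paragraph{A free-running clock.}
Suppose that $\MM\ge\lambda$ and put $\omega=\MM-\lambda+\eta$. Let $Y$ be a
random walk on the integers, with upward rate $k_+$ and downward rate $k_-$
chosen so that
\[
\ln(k_+/k_-)=\eta,\qquad(\sqrt{k_+}-\sqrt{k_-})^2=\omega .
\]
It delivers entropy at the mean rate
$(k_+-k_-)\eta=\omega\eta\coth(\eta/4)$.

Fix an integer $m\ge2$ and start $Y$ uniformly on $\{0,\dots,m-1\}$. Arrival
$j$ appends the record $r_j=\lfloor Y_{T_j}/m\rfloor$ to the state, which is
an injective operation. Job $j$ is certified whenever $Y\ge m(r_j+1)$. A miss
requires $Y_{T_j+\Delta t}-Y_{T_j}<m$. Markov's inequality, applied to
$\exp[-\eta(Y_{T_j+\Delta t}-Y_{T_j})/2]$, bounds its conditional probability
given the gaps by
\begin{equation}
e^{m\eta/2-\omega\Delta t}.
\label{eq:clockmiss}
\end{equation}

The records carry little entropy. Given the gaps, $Y_{T_j}\bmod m$ is uniform
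and independent of the next increment of $Y$. The differences $r_{j+1}-r_j$
therefore have a common law, with
\[
\EE|r_{j+1}-r_j|=\frac{\EE|Y_{T_{j+1}}-Y_{T_j}|}{m}
\le\frac{k_++k_-}{\lambda m}.
\]
The entropy of an integer variable tends to $0$ with its mean absolute value.
Choose $m$, independently of $N$ and $\Delta t$, so that
$H(r_{j+1}-r_j)\le\eta$. The final state is determined by $N$ such
differences and by $Y\bmod m$. Its entropy exceeds the initial value $\ln m$
by at most $N\eta$.

To obtain finite state spaces, reduce $Y$ modulo a large multiple $M$ of $m$,
and reduce the records modulo $M/m$. Declare job $j$ certified when
$Y-m(r_j+1)$, taken modulo $M$, lies in $[0,M/2)$. For $M>2m$ this decoder
obeys (A1) and (A2). Its heat and initial entropy are unchanged, and its
final entropy is no larger. The bound~\eqref{eq:clockmiss} acquires the extra
term $\PP(Y_{\Delta t}-Y_0\ge M/2)$. For large $M$ this at most doubles it.

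\paragraph{The combination.}
Run the limiter and the clock side by side, and call a job certified if
either of them does. This is a self-timed decoder. Its entropy production is
at most the sum of the two, because the initial states are independent and
entropy is subadditive. Given the gaps the two parts are independent, and the
bound for the clock is uniform in the gaps. Each job therefore misses with
probability at most
\[
2e^{m\eta/2-\omega\Delta t}\,e^{-b+o(b)}
=e^{-(\MM+\eta)\Delta t+o(\Delta t)},
\]
which is below $e^{-\MM\Delta t}$ for large $\Delta t$. It follows that
\begin{multline*}
\limsup_{\Delta t\to\infty}\lambda\,s(e^{-\MM\Delta t};\Delta t)\\
\le(\MM-\lambda+\eta)\,\eta\coth\frac\eta4+\lambda\,O(\sqrt\eta).
\end{multline*}
As $\eta\to0$ the right side tends to $4(\MM-\lambda)$. \qed

\end{document}
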